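# FINITE TERMINATION OF A HYBRID NEWTON-TYPE ALGORITHM FOR THE $P_0$-LCP: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Zhang and Han showed that their hybrid smoothing-nonsmooth Newton-type algorithm solves a $P_0$ linear complementarity problem exactly in finitely many steps, provided that the solution set is nonempty and bounded and that all generalized Jacobians at the solutions are nonsingular. We give a short, self-contained proof, assuming only that one solution has nonsingular generalized Jacobians. Each iterate satisfies one of finitely many parameterized linear systems, and a sign comparison between two such systems replaces the general boundedness theorem used before. Under the same assumptions, the comparison gives an explicit residual threshold for termination.

*Mathematics subject classification:* 90C33, 65K10.

*Key words:* $P_0$ linear complementarity problem, Smoothing Newton method, Non-smooth Newton method, Finite termination.

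## 1. Introduction

Newton's method can be applied to a complementarity problem through a non-smooth equation, or through a smooth approximation of that equation. For linear problems the first approach is exact near a regular solution, as Fischer and Kanzow [4] showed. The second converges from remote starting points; see Qi, Sun and Zhou [10] and Huang, Han and Chen [6]. Huang, Zhang and Han [9] combined the two to solve the $P_0$-LCP

$$x\ge 0,\qquad y\ge 0,\qquad x^Ty=0,\qquad y=Mx+q. \tag{1.1}$$

Here $q\in R^n$, and $M\in R^{n\times n}$ is a $P_0$-matrix, meaning that its principal minors are nonnegative. Their main result [9, Theorem 3.6] states that the hybrid algorithm stops at an exact solution if the solution set is nonempty and bounded and all generalized Jacobians at the solutions are nonsingular.

The difficulty is that the natural residual of (1.1) may have unbounded level sets, so one must rule out that the iterates escape to infinity. The proof in [9] takes a coercivity result from [6] for the case where the smoothing parameter stays away from zero. For the case where it tends to zero, the proof uses a boundedness lemma and refers to the argument of [7]. General results of the latter kind are usually obtained from the mountain pass theorem [3] or from degree theory for weakly univalent functions [5, 11]. Boundedness for a related algorithm is proved in [8]. More recent explicit termination criteria [13, 14] concern other algorithms, and the conditions used there for the LCP reduce to the $P$-property when $M$ is a $P_0$-matrix.

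We prove the theorem of [9] for the same algorithm, with none of these tools. We assume only that $M$ is a $P_0$-matrix and that one solution has nonsingular generalized Jacobians. The smoothing function is uniformly close to a minimum of two linear forms, so each iterate solves one of $2^n$ linear systems whose right-hand side is controlled by the residual. This gives boundedness at once while the smoothing parameter stays away from zero. When the residual tends to zero, we change some rows of the system to those active at the solution. The new system has a nearby solution, and a comparison of signs shows that this solution is the iterate itself.

To our knowledge this comparison is new in the analysis of the algorithm, but its ingredients are not. The sign argument is the classical uniqueness argument for $P$-matrix problems [2], in the diagonal-matrix form also used for error bounds [1]. Perturbing the linear systems active at a solution is familiar from sensitivity analysis [12]. The line search estimate follows [10], and the final exact step is that of [4]. Everything needed is proved below.

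Section 2 states the algorithm and shows that it is well defined. Section 3 proves finite termination. Section 4, which is not needed for that proof, gives an explicit threshold and an example.

We write $N=\{1,\dots,n\}$, $w=(x,y)$ and $z=(\mu,w)$, all vectors being columns. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm or its induced matrix norm. We put
$$\mathcal A:=\{(x,y): y=Mx+q\},\qquad \Omega:=(0,\infty)\times R^{2n}.$$
Throughout, $M$ is a $P_0$-matrix.

## 2. Algorithm Description

The solutions of (1.1) are the zeros of
$$F(w):=\begin{pmatrix}y-Mx-q\\ \min\{x,y\}\end{pmatrix}.$$
For $a\in[0,1]^n$, let
$$V_a:=\begin{pmatrix}-M&I\\ D_a&I-D_a\end{pmatrix},\qquad D_a:=\operatorname{diag}(a_1,\dots,a_n).$$
The generalized Jacobian $\partial F(w)$ consists of those $V_a$ with $a_i=1$ whenever $x_i<y_i$, and $a_i=0$ whenever $x_i>y_i$. Directly from this definition,
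$$F(w)=Vw-(q,0)\qquad\text{for all }V\in\partial F(w). \tag{2.1}$$

The smoothing function of [6] is
$$\phi(\mu,s,t):=(1+\mu)(s+t)-\sqrt{(1-\mu)^2(s-t)^2+4\mu^2}.$$
It defines the map
$$H(z):=\big(\mu,\ y-Mx-q,\ \phi(\mu,x_1,y_1),\dots,\phi(\mu,x_n,y_n)\big),$$
which is continuously differentiable on $\Omega$ and satisfies $\|H(z)\|\ge\mu$.

The $P_0$-property enters only through the following standard fact.

**Lemma 2.1.** *If $D$ and $E$ are diagonal matrices with positive diagonal entries, then $\begin{pmatrix}-M&I\\ D&E\end{pmatrix}$ is nonsingular.*

*Proof.* A vector $(u,v)$ in the kernel satisfies $v=Mu$ and $(M+T)u=0$, where $T=E^{-1}D=\operatorname{diag}(t_1,\dots,t_n)$. With the empty minor equal to $1$,
$$\det(M+T)=\sum_{J\subseteq N}\det M_{JJ}\prod_{i\notin J}t_i\ \ge\ \prod_{i\in N}t_i>0 .$$
Hence $u=v=0$. ∎

For $\mu>0$, both $\partial\phi/\partial s$ and $\partial\phi/\partial t$ are at least $1+\mu-|1-\mu|>0$. Also, the first row of $H'(z)$ is $(1,0,\dots,0)$. Thus Lemma 2.1 shows that $H'(z)$ is nonsingular on $\Omega$.

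The following is the algorithm of [9]. The quantity called $\alpha_k$ there equals $\|F(w^k)\|$.

**Algorithm 2.1.**

**Step 0.** Fix $\delta,\sigma,\eta,\eta_1\in(0,1)$, $\mu_0>0$ and $x^0\in R^n$. Put $z^0:=(\mu_0,x^0,Mx^0+q)$, $\bar u:=(\mu_0,0)\in R^{2n+1}$ and $k:=0$. Fix $\gamma\in(0,1)$ with $\gamma\|H(z^0)\|<1$, and define
$$\rho(z):=\gamma\|H(z)\|\min\{1,\|H(z)\|\}.$$

**Step 1.** Stop if $H(z^k)=0$.

**Step 2 (non-smooth step).** Pick any $V_k\in\partial F(w^k)$, and pass to Step 3 if it is singular. Otherwise put $\hat w^k:=w^k-V_k^{-1}F(w^k)$. If $F(\hat w^k)=0$, stop and return $\hat w^k$. If
$$\|F(\hat w^k)\|\le\eta\|F(w^k)\|,\qquad \mu_0\rho(\mu_k,\hat w^k)\le\mu_k,\qquad \|H(\mu_k,\hat w^k)\|\le\eta_1\|H(z^k)\|, \tag{2.2}$$
put $z^{k+1}:=(\mu_k,\hat w^k)$, increase $k$ by one and repeat Step 2. If (2.2) fails, pass to Step 3.

**Step 3 (smoothing step).** Define
$$\Delta(z):=H'(z)^{-1}\big(\rho(z)\bar u-H(z)\big).$$
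Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ for which $z=z^k$ satisfies
$$\|H(z+\lambda\Delta(z))\|\le[1-\sigma(1-\gamma\mu_0)\lambda]\,\|H(z)\|. \tag{2.3}$$
Put $z^{k+1}:=z^k+\lambda_k\Delta(z^k)$, increase $k$ by one and return to Step 1.

Note that $\gamma\mu_0\le\gamma\|H(z^0)\|<1$. For $z\in\Omega$ and $\lambda\in[0,1]$, the first coordinate of $z+\lambda\Delta(z)$ is
$$(1-\lambda)\mu+\lambda\mu_0\rho(z)>0. \tag{2.4}$$

**Lemma 2.2.** *For every compact $K\subset\Omega$ there is $\lambda_K\in(0,1]$ such that (2.3) holds for all $z\in K$ and all $\lambda\in(0,\lambda_K]$.*

*Proof.* The map $\Delta$ is continuous on $\Omega$. By (2.4), the points $z+\lambda\Delta(z)$ with $z\in K$ and $\lambda\in[0,1]$ form a compact subset of $\Omega$, on which $H'$ is uniformly continuous. Hence, uniformly for $z\in K$ as $\lambda\downarrow0$,
$$H(z+\lambda\Delta(z))=(1-\lambda)H(z)+\lambda\rho(z)\bar u+o(\lambda).$$
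Since $\|\rho(z)\bar u\|\le\gamma\mu_0\|H(z)\|$, the norm of the right side is at most $[1-(1-\gamma\mu_0)\lambda]\|H(z)\|+o(\lambda)$. The claim follows because $\sigma<1$ and $\|H\|$ is bounded away from zero on $K$. ∎

**Lemma 2.3.** *Algorithm 2.1 is well defined, $\|H(z^k)\|$ is decreasing, and every iterate satisfies*
$$w^k\in\mathcal A,\qquad 0<\mu_0\rho(z^k)\le\mu_k\le\mu_0. \tag{2.5}$$

*Proof.* At $k=0$, (2.5) holds because $0<\rho(z^0)<1$. Suppose it holds at $k$. The line search is finite by Lemma 2.2 with $K=\{z^k\}$. Both Newton equations contain the rows $\Delta y-M\Delta x=0$, so $w^{k+1}\in\mathcal A$. Both steps decrease $\|H\|$, and therefore $\rho$.

After a non-smooth step, $\mu_{k+1}=\mu_k$, and $\mu_0\rho(z^{k+1})\le\mu_{k+1}$ is part of (2.2). After a smoothing step, (2.4) gives
$$\mu_0\rho(z^{k+1})\le\mu_0\rho(z^k)\le\mu_{k+1}\le\mu_k.$$
In both cases $\mu_{k+1}>0$, and hence $\rho(z^{k+1})>0$. ∎

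In particular, the algorithm can stop only in Step 2, and it then returns an exact solution of (1.1).

## 3. Finite Termination Analysis

**Assumption 3.1.** *Problem (1.1) has a solution $w^*=(x^*,y^*)$ such that every matrix in $\partial F(w^*)$ is nonsingular.*

This assumption is implied by the hypotheses of [9, Theorem 3.6].

We first describe the linear systems on which the proof rests. Put
$$\ell_1(\mu,s,t):=s+\mu t,\qquad \ell_0(\mu,s,t):=\mu s+t,\qquad \psi:=\min\{\ell_0,\ell_1\}.$$
For $a\in\{0,1\}^n$ and $r\in R^n$, consider the following system in $(x,y)$:
$$y-Mx=q,\qquad \ell_{a_i}(\mu,x_i,y_i)=r_i\quad(i\in N). \tag{3.1}$$
Its matrix $V_a(\mu)$ is affine in $\mu$, and $V_a(0)=V_a$. Wherever $V_a(\mu)$ is nonsingular, the solution
$$W_a(\mu,r):=V_a(\mu)^{-1}(q,r)$$
is continuous in $(\mu,r)$. By Lemma 2.1, this includes all $\mu>0$.

**Lemma 3.2.** *Let $z=(\mu,w)$ with $\mu>0$ and $w\in\mathcal A$. Put $r_i:=\psi(\mu,x_i,y_i)$, and choose $a_i\in\{0,1\}$ so that $\ell_{a_i}$ attains this minimum. Then*
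$$w=W_a(\mu,r),\qquad \|r\|_\infty\le\tfrac32\|H(z)\|.$$

*Proof.* The point $w$ solves (3.1) by the choice of $a$ and $r$. Since
$$2\psi(\mu,s,t)=(1+\mu)(s+t)-|(1-\mu)(s-t)|,$$
we have $0\le2\psi-\phi\le2\mu$. Thus $|r_i|\le\frac12|\phi(\mu,x_i,y_i)|+\mu\le\frac32\|H(z)\|$. ∎

The main theorem follows from the next two results. The first does not use Assumption 3.1, and the second does not involve the algorithm.

**Theorem 3.3.** *If Algorithm 2.1 never stops, then $H(z^k)\to0$.*

*Proof.* Otherwise the decreasing sequence $\|H(z^k)\|$ has a positive limit. By (2.5), all $\mu_k$ then lie in an interval $[\underline\mu,\mu_0]$ with $\underline\mu>0$. By Lemma 3.2, every $w^k$ lies in the image of the compact set
$$\{(\mu,r):\ \underline\mu\le\mu\le\mu_0,\ \ \|r\|_\infty\le\tfrac32\|H(z^0)\|\}$$
under one of the finitely many continuous maps $W_a$. So all $z^k$ lie in one compact set $K\subset\Omega$.

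Lemma 2.2 now gives $\lambda_k\ge\delta\lambda_K$ at every smoothing step. By (2.2) and (2.3), every iteration of either kind multiplies $\|H\|$ by at most
$$\max\{\eta_1,\ 1-\sigma(1-\gamma\mu_0)\delta\lambda_K\}<1 .$$
This contradicts the positivity of the limit. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold. Let $z^k=(\mu_k,w^k)$ be any sequence with $\mu_k>0$, $w^k\in\mathcal A$ and $H(z^k)\to0$. Then $w^k\to w^*$.*

*Proof.* Let $a^k$ and $r^k$ be given by Lemma 3.2 for $z^k$. Then $\mu_k\to0$ and $r^k\to0$. Define
$$b_i^k:=\begin{cases}1,&x_i^*<y_i^*,\\ 0,&x_i^*>y_i^*,\\ a_i^k,&x_i^*=y_i^*,\end{cases}\qquad\qquad \tilde w^k:=W_{b^k}(\mu_k,r^k). \tag{3.2}$$
By construction $V_{b^k}\in\partial F(w^*)$. For each of the finitely many $b\in\{0,1\}^n$ with $V_b\in\partial F(w^*)$, Assumption 3.1 makes $W_b$ continuous at $(0,0)$, and (2.1) gives $W_b(0,0)=w^*$. Therefore $\tilde w^k\to w^*$. It remains to show that $w^k=\tilde w^k$ for large $k$.

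If $x_i^*\ne y_i^*$, then $\ell_{b_i^k}$ is strictly the smaller of the two forms at $(0,x_i^*,y_i^*)$. For large $k$ it is therefore also the smaller one at $(\mu_k,\tilde x_i^k,\tilde y_i^k)$. Fix $k$ so large that this holds for all such $i$, and omit $k$ from the notation. Then
$$\begin{aligned}
\psi(\mu,\tilde x_i,\tilde y_i)&=r_i=\psi(\mu,x_i,y_i)&&\text{if }x_i^*\ne y_i^*,\\
\ell_{a_i}(\mu,\tilde x_i,\tilde y_i)&=r_i=\ell_{a_i}(\mu,x_i,y_i)&&\text{if }x_i^*=y_i^*.
\end{aligned} \tag{3.3}$$

Put $(u,v):=w-\tilde w$. Since $\mu>0$, the functions $\psi,\ell_0,\ell_1$ are strictly increasing in each of their last two arguments. So (3.3) forces, for every $i$, either $u_i=v_i=0$ or $u_iv_i<0$. In both cases $d_iu_i+e_iv_i=0$ for some $d_i,e_i>0$. Also $v=Mu$, because $w,\tilde w\in\mathcal A$. Lemma 2.1 gives $u=v=0$. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $M$ be a $P_0$-matrix and let Assumption 3.1 hold. Then, for all choices allowed in Steps 0 and 2, Algorithm 2.1 stops after finitely many iterations at an exact solution of (1.1).*

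*Proof.* Suppose that it never stops. By Lemma 2.3 and Theorems 3.3 and 3.4, $w^k\to w^*$. For large $k$, every strict inequality between $x_i^*$ and $y_i^*$ also holds between $x_i^k$ and $y_i^k$, so
$$V_k\in\partial F(w^k)\subseteq\partial F(w^*).$$
Thus $V_k$ is nonsingular. Applying (2.1) at $w^k$ and at $w^*$ gives $F(w^k)=V_k(w^k-w^*)$. Hence $\hat w^k=w^*$, and the algorithm stops in Step 2, a contradiction. ∎

**Remark 3.1.** (i) Under Assumption 3.1, $w^*$ is the only solution. Indeed, any solution $w$ satisfies $H(1/k,w)\to0$, so Theorem 3.4 gives $w=w^*$. Uniqueness under a nonsingularity condition is known; see, for example, [8]. It explains why boundedness of the solution set need not be assumed.

(ii) In [9, Theorem 3.4], boundedness of the iterates is also asserted for a nonempty bounded solution set with no nonsingularity condition. That statement is not needed for finite termination, and we do not reprove it.

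## 4. An Explicit Threshold and an Example

Since the proof of Theorem 3.4 uses only linear systems, its constants can be written down. Let Assumption 3.1 hold, and choose $\kappa\ge1$ with $\|V_b^{-1}\|_\infty\le\kappa$ for all $b\in\{0,1\}^n$ such that $V_b\in\partial F(w^*)$. Let $\tau$ be the least of $1$ and the positive entries of $w^*$, and put
$$L:=\kappa\,(3+2\|w^*\|_\infty).$$

**Proposition 4.1.** *Let $M$ be a $P_0$-matrix and let Assumption 3.1 hold. If $\mu>0$, $w\in\mathcal A$ and $\|H(z)\|<\tau/(2L)$, then*
$$\|w-w^*\|_\infty\le L\|H(z)\|,\qquad \partial F(w)\subseteq\partial F(w^*).$$
*Consequently, Algorithm 2.1 stops no later than the first $k$ with $\|H(z^k)\|<\tau/(2L)$.*

*Proof.* Take $a,r$ from Lemma 3.2 and $b,\tilde w$ as in (3.2). Since $\|V_b(\mu)-V_b\|_\infty=\mu<1/(2\kappa)$, we have $\|V_b(\mu)^{-1}\|_\infty\le2\kappa$. The identity
$$V_b(\mu)(\tilde w-w^*)=(0,r)-(V_b(\mu)-V_b)w^*$$
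then gives $\|\tilde w-w^*\|_\infty\le L\|H(z)\|<\tau/2$. So $\tilde x_i-\tilde y_i$ has the same sign as $x_i^*-y_i^*$ whenever the latter is nonzero.

Because $\ell_1-\ell_0=(1-\mu)(s-t)$ and $\mu<1$, the equalities (3.3) hold. Hence $w=\tilde w$, as in the proof of Theorem 3.4. This yields both the estimate and the inclusion. The last assertion follows as in the proof of Theorem 3.5. ∎

**Example 4.2.** Take $n=1$, $M=0$ and $q=1$. The solution is $w^*=(0,1)$, and the only matrix in $\partial F(w^*)$ is $\begin{pmatrix}0&1\\1&0\end{pmatrix}$. So Assumption 3.1 holds, although $M$ is not a $P$-matrix.

Along $z^k=(1/k,k,1)$, $k\ge1$, we have $\|F(w^k)\|=1$ and $\psi(z^k)=2$. Thus $H(z^k)$ is bounded while $\|w^k\|\to\infty$. Neither $F$ nor $H$ has all its level sets bounded, and the estimate in Proposition 4.1 fails if the restriction on $\|H(z)\|$ is dropped.
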